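# Scaling limits in Poisson last passage percolation with tail index just above critical

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider paths in $\mathbb R^d$ that collect the weights of a space-time Poisson process and pay the energy $\int|\gamma'|^2$. Suppose that the weights have tail asymptotic to $u^{-\alpha}$, and let $T(n)$ be the best value of a path from $(0,0)$ to $(n,0)$. For every $d\ge1$ we show that there is $\alpha_0(d)>d+1$ such that, for $d+1<\alpha<\alpha_0(d)$ and a suitable constant $g$,
$$\frac{T(n)-gn}{n^{\chi}},\qquad \chi=\frac{d+2}{2\alpha-d},$$
converges to a non-degenerate law that depends only on $\alpha$ and $d$. The convergence holds jointly for finitely many pairs of endpoints, with space scaled by $n^{(1+\chi)/2}$. With a different centering it also holds at $\alpha=d+1$.

The limit is a renormalization of a scale-invariant variational problem whose value is infinite. The number $\alpha_0(d)$ is not explicit. The proof uses the shear invariance of the Poisson model and does not cover lattice models.

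## 1 Introduction

Functions of many independent heavy-tailed variables often fluctuate like the largest variable. Feng (2026) proved a general bound of this kind. A $1$-Lipschitz function of $n$ independent Pareto variables of tail index $\alpha>2$ has variance $O(n^{2/\alpha})$, and the maximum attains this order. The maximum also has a universal limit law, the Fréchet distribution. We ask whether there is still a universal limit law when the function is the value of an optimization problem in which weights of all sizes compete.

The basic example is the ground state of a directed polymer, or equivalently the height of an interface growing under power-law noise. Zhang (1990) and Krug (1991) predicted its exponents; see also Biroli, Bouchaud and Potters (2007). A tube of length $n$ and width $n^\xi$ contains a weight of size $n^{(1+d\xi)/\alpha}$, and reaching that weight costs $n^{2\xi-1}$. Equating both quantities with $n^\chi$ gives
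$$\chi=\frac{d+2}{2\alpha-d},\qquad \xi=\frac{1+\chi}{2}=\frac{\alpha+1}{2\alpha-d}.\tag{1.1}$$
For $d=1$, each $\alpha\in(2,5)$ is expected to define its own universality class, with a new limit law. Gueudré, Le Doussal, Bouchaud and Rosso (2015) give numerical evidence.

Earlier limit theorems concern other regimes. For $d=1$ and $\alpha<2$, finitely many large weights determine the leading order up to a small error. Scaling limits of this type were found by Hambly and Martin (2007), Auffinger and Louidor (2011), and Berger and Torri (2019). The last of these papers studies our variational problem for $\alpha\in(1/2,2)$. Dey and Zygouras (2016) treat polymers whose temperature tends to infinity.

At $\alpha=2$ on the planar lattice, Ganguly, Ginsburg and Nam (2024) proved concentration bounds, and Baslingker, Spivak and Virág (2026) found the order of the mean. The former paper describes the range $\alpha\in(2,5)$ as open. For solvable light-tailed models with $d=1$, the limit is the directed landscape of Dauvergne, Ortmann and Virág (2022). To our knowledge, no limit law was known for a ground state with the exponents (1.1) when $\alpha\ge d+1$, in any dimension.

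The difficulty is that for $\alpha\ge d+1$ the small weights contribute much more than $n^\chi$, so they cannot be discarded. One must show that changing them adds only a deterministic multiple of the elapsed time, up to an error $o(n^\chi)$.

We now define the model. Let $\mu$ be a finite measure on $(0,\infty)$, and take a Poisson process of points $(t,x)\in\mathbb R\times\mathbb R^d$ with weights $w$, of intensity $dt\,dx\,\mu(dw)$. For $p=(s,x)$ and $q=(t,y)$ with $s<t$, put
$$e(p,q)=\frac{|y-x|^2}{t-s}.$$
A *chain* from $p$ to $q$ is a sequence $p=z_0,z_1,\dots,z_m,z_{m+1}=q$ with strictly increasing times, where $z_1,\dots,z_m$ are Poisson points. We identify it with its polygonal path. Its *energy* is $\sum_i e(z_{i-1},z_i)$, and its *value* is the total weight of $z_1,\dots,z_m$ minus the energy.

The passage time $T(p,q)$ is the supremum of these values, and a maximizing chain is a *geodesic*. We write $T(n)=T((0,0),(n,0))$. For $d=1$, this is the variational problem behind the Burgers equation with Poisson forcing (Bakhtin, Cator and Khanin, 2014).

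Let $\Lambda$ be the Poisson process with intensity $dt\,dx\,\alpha v^{-\alpha-1}dv$ on $\mathbb R\times\mathbb R^d\times(0,\infty)$. We call $v$ the *label* of a point. Let $T^\varepsilon$ be the passage time that uses the points with label $v>\varepsilon$, each with weight $v$. Our first theorem removes the cutoff.

**Theorem 1.1.** *For every $d\ge1$ there are $\alpha_0>d+1$ and $\kappa>0$ with the following property. Let $d+1\le\alpha<\alpha_0$. For all $p=(s,x)$ and $q=(t,y)$ with $s<t$, the limit*
$$\mathcal L(p,q)=\lim_{\varepsilon\to0}\big[T^\varepsilon(p,q)-(t-s)\,\mathbb E\,T^\varepsilon(1)\big]$$
*exists in $L^1$, with error $O(\varepsilon^{\kappa/8})$.*

Thus $\mathcal L$ is a function of $\Lambda$. The second theorem says that it attracts every weight distribution with the same tail.

**Theorem 1.2.** *Let $d+1\le\alpha<\alpha_0$, and let $\mu$ be a finite measure with $u^\alpha\mu(u,\infty)\to1$ as $u\to\infty$. Then, as $n\to\infty$, the field*
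$$X_n(p,q)=n^{-\chi}\Big[T\big((ns,n^\xi x),(nt,n^\xi y)\big)-(t-s)\,\mathbb E\,T(n)\Big]\tag{1.2}$$
*converges to $\mathcal L$ in finite-dimensional distributions. The means converge as well.*

In Section 5 we show that $\mathcal L$ is non-degenerate. We also show that the centering can be taken linear in $n$ when $\alpha>d+1$.

Both theorems come from a law of large numbers along geodesics. To state it, let $\alpha_1>d+1$ be the index at which $\chi=9/10$.

**Definition 1.1.** For $0<v_0\le v_1$, let $\Phi=\Phi(v_0,v_1)$ be the set of measurable functions $\varphi:(v_0,\infty)\to[0,\infty)$ with $\varphi(v)\le2\max\{v,v_1\}$. The *model* $\varphi$ uses the points of $\Lambda$ with label $v>v_0$, with weights $\varphi(v)$. Its passage time is $T[\varphi]$.

A *shear* is a map $(t,x)\mapsto(t+t_0,\,x+x_0+tb)$. A *statistic of scale $r$* is a measurable real function of labeled chains running from a time $jr$ to the time $(j+1)r$, with $j\in\mathbb Z$, that is invariant under all shears with $t_0\in r\mathbb Z$. For a longer chain $\gamma$, we write $\sum_\gamma f$ for the sum of $f$ over the restrictions of $\gamma$ to all complete intervals $[jr,(j+1)r]$.

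**Theorem 1.3.** *There are $\kappa\in(0,1/2]$ and $C$, depending only on $d$, with the following property. Let $d+1\le\alpha\le\alpha_1$, $\varphi\in\Phi(v_0,v_1)$ and $r\ge r_0(d,\alpha,v_0,v_1)$. Suppose that $\varphi(v)=v$ for $v>r^\chi$. For every statistic $f$ of scale $r$ with $|f|\le1$, there is a number $m$ such that the geodesic $\gamma$ between any two fixed points at time distance $Nr$, with $N\ge1$, satisfies*
$$\mathbb E\Big|\sum\nolimits_\gamma f-mN\Big|\le CN^{1-\kappa}\log(2N).$$

The essential feature is that $\kappa$ stays positive as $\alpha\downarrow d+1$, while $\chi\uparrow1$. The derivative of $T$ with respect to the small weights is a sum along the geodesic. For $\alpha$ close to $d+1$, its fluctuations are therefore smaller than those of $T$.

To prove Theorem 1.3, we observe that the averages of $f$ over nested time intervals form a martingale, so they change little across most scales. Inserting two large weights forces the geodesic to follow an independent short geodesic. These facts are compatible only if the averages are nearly deterministic. An entropy bound, uniform in the scale, turns this qualitative conclusion into a contraction that can be iterated.

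Forcing geodesics by a local modification is also central to the uniqueness proof of Gwynne and Miller (2021) for the Liouville quantum gravity metric. Our preliminary estimates use ideas of Samson (2007), Alexander (1997), and Berger and Torri (2019), as indicated below.

Section 2 contains these estimates and the entropy bound. Section 3 proves Theorem 1.3, and Section 4 deduces Theorems 1.1 and 1.2. Section 5 gives consequences and describes what remains open.

## 2 Technical lemmas

Throughout, $d+1\le\alpha\le\alpha_1$ and $\varphi\in\Phi$. Constants $c,C$ depend only on $d$ and on indicated parameters. In particular, they do not depend on $\alpha$ or $\Phi$. Constants $C_\Phi$ and lower thresholds on the scale may also depend on $\alpha,v_0,v_1$. Suprema over geodesics are measurable in the completed probability space. Put
$$h(u)=u^{1-1/\chi},\qquad \beta=\frac{2d+3}4.$$
The function $h$ is nonincreasing, and $(d+1)/2<\beta<(d+2)/2$.

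Shears preserve the law of $\Lambda$ and the difference between the energy of a chain and $e(p,q)$. Hence they map geodesics to geodesics, and $T(p,q)+e(p,q)$ has the law of $T(t-s)$. Since $1+d\xi=\alpha\chi$, the map
$$(t,x,v)\mapsto(t/r,\ x/r^\xi,\ v/r^\chi)$$
also preserves the law of $\Lambda$, and it divides energies by $r^\chi$. Working *in units of $r$* means applying this map and dividing weights by $r^\chi$.

Deleting a vertex of a polygonal path does not increase its energy. Consequently $T(p,q)\ge T(p,z)+T(z,q)$, and restrictions of geodesics are geodesics.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It computes the expectation of a sum over distinct Poisson points by adding those points to the process and integrating them against the intensity. We also use
$$\int_0^\infty\!\!\int_{\mathbb R^d}e^{-\theta|x|^2/t-\sigma t}\,dx\,dt=C\theta^{-d/2}\sigma^{-1-d/2}.\tag{2.1}$$

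### 2.1 Concentration

The first lemma is a form of the entropy-controlled last passage bound of Berger and Torri (2019).

**Lemma 2.1.** *Let $K\ge1$, $0<u<L\le\infty$ and $n\ge u^{1/\chi}$. For a chain from $(0,0)$ to $(n,0)$ with labels in $(u,L]$, let $V$ be the sum of its labels and $\mathcal E$ its energy. Then $Z=\sup(KV-\mathcal E)$ satisfies*
$$\|Z\|_\beta\le C_KJ^2\,nh(u),\qquad J=1+\log\frac{\min\{L,nh(u)\}}u.$$

*Proof.* Fix $y\ge u$. Let $N_\ell$ be the largest number of labels in $(\ell,2\ell]$ on a chain of energy at most $y$. The Mecke formula and (2.1), with $\theta=m/y$ and $\sigma=m/n$, give
$$\mathbb P(N_\ell\ge m)\le\big(C\ell^{-\alpha}n^{1+d/2}y^{d/2}m^{-d-1}\big)^m.$$
It follows that $\mathbb EN_\ell^{d+1}\le C\ell^{-\alpha}n^{1+d/2}y^{d/2}$. Since $\ell^{d+1-\alpha}=h(\ell)^{1+d/2}$, for $\ell\ge u$ we get
$$\mathbb E(\ell N_\ell)^{d+1}\le C\,(nh(u))^{1+d/2}y^{d/2}.$$

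A chain of energy at most $y$ stays in $|x|\le\sqrt{ny}$. This region contains a label above $y$ with probability at most $C(nh(u)/y)^{1+d/2}$. Sum over the levels $\ell=2^iu<y\wedge L$, and apply the inequalities of Minkowski and Markov. The probability that some chain has $\mathcal E\le y$ and $KV>y/2$ is then at most
$$C_K\Big(1+\log\frac{y\wedge L}{u}\Big)^{d+1}\Big(\frac{nh(u)}{y}\Big)^{1+d/2}.$$

If $Z>y$, this event occurs with $2^jy$ in place of $y$ for some $j\ge0$. Hence the same bound holds for $\mathbb P(Z>y)$. Substitute $y=aJ^2nh(u)$ with $a\ge1$, and integrate. ∎

Weights are at most a constant times labels, so Lemma 2.1 applies with $u=v_0$. Extend chains to fixed endpoints at large positive and negative times. We see that almost surely, for all $p,q$, the value of a chain is at most a constant minus half its energy. Only finitely many chains can then compete, so geodesics exist.

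For fixed $p,q$ the geodesic is almost surely unique. Indeed, the difference between the values of two chains is a nonconstant polynomial in the position of a point that belongs to only one of them.

The next inequality is in the spirit of Samson (2007). We include its short proof.

**Lemma 2.2.** *For a bounded weight function $\varphi$, real $\theta\ne0$ and $t>0$,*
$$\log\mathbb E\,e^{\theta T[\varphi](t)}\le\theta\,\mathbb E\,T\big[(e^{\theta\varphi}-1)/\theta\big](t).$$

*Proof.* Adding a point of weight $w$ increases $T$ by $(w-a)_+$. Here $a\ge0$ depends on the position and on the other points, but not on $w$. Put $w'=(e^{\theta w}-1)/\theta$. For either sign of $\theta$,
$$e^{\theta(w-a)_+}-1\le\theta(w'-a)_+.$$
Together with $\log y\le y-1$, this proves the inequality for one random weighted point when all other points are fixed.

The inequality passes to independent points. Write $F=\theta T$, and let a prime denote the change of weight. Then
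$$\log\mathbb E_1\mathbb E_2e^{F(z_1,z_2)}\le\log\mathbb E_1e^{\mathbb E_2F(z_1,z_2')}\le\mathbb E_2\log\mathbb E_1e^{F(z_1,z_2')}\le\mathbb E_2\mathbb E_1F(z_1',z_2').$$
The middle step uses the convexity of $G\mapsto\log\mathbb E_1e^G$. Induction gives the result for any number of independent points, some of which may have weight zero. Binomial approximation gives the Poisson process in a bounded window, and we then let the window increase. ∎

Let $T_L$ be the passage time after labels above $L$ are deleted, and put $\varphi_L=\varphi1_{v\le L}$. By superadditivity,
$$g(L)=\lim_{t\to\infty}\frac{\mathbb ET_L(t)}t\quad\text{exists, and}\quad\Delta_L(t)=g(L)t-\mathbb ET_L(t)\ge0.$$
The function $\Delta_L$ is subadditive. Lemma 2.1 gives $g(L)\le C_\Phi\log^2(2+L)$.

For any chain, let $V_u$ and $\mathcal E_u$ be the label sum and the energy of the chain that keeps only its labels above $u$.

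**Lemma 2.3.** *Let $u\ge v_1$ and $\theta=1/(20u)$, and suppose that $\mathbb Ee^{\theta T_u(t)}\le e^{\theta\lambda t}$ for all $t>0$. Give the labels $v\in(u,L]$ any weights at most $4v$, and delete larger labels. For $n\ge u^{1/\chi}$, the supremum over chains from $(0,0)$ to $(n,0)$ satisfies*
$$\Big\|\big(\sup[\text{value}+V_u+\mathcal E_u/4]-\lambda n\big)_+\Big\|_\beta\le CJ^2nh(u).$$

*Proof.* Let $S$ be the supremum of
$$\sum_i\big[T_u(z_{i-1},z_i)+\tfrac12e(z_{i-1},z_i)\big]$$
over chains with labels above $u$. For fixed $z_i$ the summands are independent, and they do not depend on the large labels. The Mecke formula and (2.1) give
$$\mathbb Ee^{\theta S}\le e^{\theta\lambda n+\sigma n}\sum_{m\ge0}\big(Cu^{-\alpha}\theta^{-d/2}\sigma^{-1-d/2}\big)^m\le2e^{\theta\lambda n+\sigma n}$$
for $\sigma=Cu^{-1/\chi}$. Thus $\|(S-\lambda n)_+\|_\beta\le Cnh(u)$.

Splitting an arbitrary chain at its large labels gives
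$$\text{value}+V_u+\mathcal E_u/4\le S+5V_u-\mathcal E_u/4.$$
Now apply Lemma 2.1 with $K=20$. ∎

**Proposition 2.4.** *There is a threshold $L_0$ such that, for $L_0\le u\le L<\infty$, $t>0$ and $\nu\ge1$,*
$$0\le g(L)-g(u)\le C(1+\log(L/u))^2h(u),\tag{2.2}$$
$$\|T_L(t)-g(L)t\|_\nu\le C_\nu\,(L+th(L)).\tag{2.3}$$
*For $n\ge u^{1/\chi}$, the supremum over all chains from $(0,0)$ to $(n,0)$ satisfies*
$$\Big\|\big(\sup[\text{value}+V_u+\mathcal E_u/4]-g(u)n\big)_+\Big\|_\beta\le Cnh(u)\big(1+\log(nu^{-1/\chi})\big)^2.\tag{2.4}$$

*Proof.* **Step 1: exponential moments.** For $L\ge v_1$ put $\theta=1/(20L)$. Let $b(L)$ be the least nonnegative number such that
$$\mathbb ET[\varphi_L+\theta\varphi_L^2](t)\le(g(L)+b(L))t-\tfrac12\Delta_L(t)\quad\text{for all }t.$$
Passage times are increasing and convex in the weights. In particular,
$$T[\varphi_L-\theta\varphi_L^2]\ge2T_L-T[\varphi_L+\theta\varphi_L^2].$$
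Lemma 2.2 therefore gives
$$\mathbb Ee^{\theta(T_L(t)-g(L)t)}\le e^{\theta(b(L)t-\Delta_L(t)/2)},\qquad
\mathbb Ee^{-\theta(T_L(t)-g(L)t)}\le e^{\theta(b(L)t+2\Delta_L(t))}.\tag{2.5}$$

To bound $b(L)$, put $u_i=2^{-i}L$ and choose $I$ with $v_1\le u_I<2v_1$. Level $i<I$ consists of the labels in $(u_{i+1},u_i]$, and level $I$ consists of the labels up to $u_I$. Let $\varphi^{(i)}$ be $\varphi_L$ with the weights of level $i$ doubled, and let $g^{(i)}$ be its time constant. With $\lambda_i=2^{-i}/10$,
$$\varphi_L+\theta\varphi_L^2\le\Big(1-\sum_i\lambda_i\Big)\varphi_L+\sum_i\lambda_i\varphi^{(i)}.$$
Convexity yields $b(L)\le\sum_i\lambda_i(g^{(i)}-g(L))$.

For $i<I$, apply (2.5) at $u_{i+1}$ and let $n\to\infty$ in Lemma 2.3. This gives
$$g^{(i)}\le g(u_{i+1})+b(u_{i+1})+C(i+2)^2h(u_{i+1}).$$
Lemma 2.1 gives $g^{(I)}\le C_\Phi(I+2)^2$. Hence
$$b(L)\le\sum_{i<I}\lambda_ib(u_{i+1})+F(L),\qquad F(L)=Ch(L)+C_\Phi L^{-1/2}.$$
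We have $F(u_{i+1})\le2^{(i+1)/2}F(L)$ and $\sum_i\lambda_i2^{(i+1)/2}<1/2$. Induction on $I$ gives $b(L)\le2F(L)$.

Since $1/\chi-1\le1/9$, we conclude that $b(L)\le Ch(L)$ for large $L$. Lemma 2.3 now proves (2.2) and (2.4).

**Step 2: the mean.** We compare the mean with the time constant by a block argument in the spirit of Alexander (1997). Put $n=L^{1/\chi}$, $s=n/16$ and $\tau=n-2s$. Partition $\mathbb R^d$ into cubes of side $s^\xi$. For cubes with centers $a,a'$, let $G(a,a')$ be the supremum of $T_L((0,x),(\tau,y))-g(L)\tau$ over $x,y$ in these cubes.

Extend a nearly maximizing path backward to $(-s,a)$ and forward to $(\tau+s,a')$. Given the points in the middle time interval, each extension has mean at least $g(L)s-\Delta_L(s)-CL$. Jensen's inequality and (2.5) give
$$\mathbb Ee^{\theta G(a,a')}\le\exp\Big(\theta\big[2\Delta_L(s)+CL-\tfrac12\Delta_L(n)-|a-a'|^2/n\big]\Big).$$
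Moreover $\sum_{a'}e^{-\theta|a-a'|^2/n}\le C$. Sum over the cubes visited at times $\tau,2\tau,\dots,N\tau$, and use independence of disjoint time intervals:
$$e^{-\theta\Delta_L(N\tau)}\le\mathbb Ee^{\theta(T_L(N\tau)-g(L)N\tau)}\le\Big(Ce^{\theta[2\Delta_L(s)-\Delta_L(n)/2]}\Big)^N.$$
Since $\Delta_L(N\tau)=o(N)$, we obtain $\Delta_L(n)\le4\Delta_L(s)+CL$.

Write $\delta(t)=t^{-\chi}\Delta_{t^\chi}(t)$. For $t\le n$ above a fixed threshold, (2.2) gives $\Delta_L(t)\le\delta(t)t^\chi+CL$. Consequently
$$\delta(n)\le4\cdot16^{-\chi}\delta(n/16)+C\le\tfrac12\delta(n/16)+C.$$
The function $\delta$ is at most $C_\Phi$ on the initial interval of this recursion. Hence $\delta(t)\le C$ for all $t$ above some threshold $t_1$.

For $t\le t_1$ we have $\Delta_L(t)\le t_1g(L)\le L$ once $L$ is large. Thus $\Delta_L(t)\le CL$ for all $t\le n$. Subadditivity gives $\Delta_L(t)\le C(L+th(L))$ for all $t$, and (2.3) follows from (2.5). ∎

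### 2.2 Geodesics

Put $r_1=L_0^{1/\chi}$. Choose $r_0\ge r_1$ so that $r_1g(r^\chi)\le r^\chi$ for all $r\ge r_0$ and all $\varphi\in\Phi$.

In units of $r\ge r_0$, write $\bar g$ for the time constant of $T_1$, and let $B_K=[-K,K]^{d+1}$ for $K\ge1$. We use three nonnegative random variables:

- $W_K^-$ is the supremum of $(\bar g(t-s)-T_1(p,q))_+$ over $p,q\in B_K$ with $t-s\ge1/K$.
- $W_K^+$ is the supremum of $(\text{value}+V_1-\bar g(t-s))_+$ over chains with endpoints in $B_K$.
- $D_K$ is the supremum of $|x|$ over all geodesics with endpoints in $B_K$ and duration at least $1/K$.

**Lemma 2.5.** *For all $\nu\ge1$ and $y\ge1$,*
$$\|W_K^-\|_\nu\le C_{K,\nu},\qquad\|W_K^+\|_\beta\le C_K,\qquad\mathbb P(D_K>y)\le C_Ky^{-d-1}.$$

*Proof.* Let $k_0$ be the least integer with $2^{-k_0}\le1/(12K)$, and let $k_1$ be the largest integer with $2^{-k_1}r\ge r_1$. If $k_1<k_0$, then $\bar g\le C_K$ and straight paths prove the first bound.

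Otherwise, for $k_0\le k\le k_1$ choose $p_k\in2^{-k}\mathbb Z\times2^{-k\xi}\mathbb Z^d$ with time in $(s+2\cdot2^{-k},s+3\cdot2^{-k}]$ and position nearest to $x$. Define $q_k$ symmetrically, and pass through
$$p,\ p_{k_1},\dots,p_{k_0},\ q_{k_0},\dots,q_{k_1},\ q.$$
Call the positive part of $\bar g\cdot\text{duration}-T_1$ the loss of a link. Apply (2.2) and (2.3) with labels up to $2^{-k\chi}$. They show that a link from $p_{k+1}$ to $p_k$ has loss at most $C_\nu(1+k)^22^{-k\chi}$ in $L^\nu$.

There are at most $C_K2^{k(d+1)}$ possible such links. For $\nu\ge2(d+1)$, the $L^\nu$ norms of their maximal losses are therefore summable in $k$. The same holds near $q$. The middle link has at most $C_K$ possibilities, each controlled by (2.3). The first and last links lose at most $C$, by the choice of $r_0$. This proves the first bound.

For the second bound, extend any chain to $p_0=(-K-1,0)$ and $q_0=(K+1,0)$ by geodesics of $T_1$. The loss is at most $2W^-_{K+1}$, and (2.4) applies.

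For the third bound, let $y$ be large and put $L=y^{(d+1)/\beta}$. Every geodesic under consideration has $V_1\le W_K^++W_K^-$. Outside an event of probability $C_Ky^{-d-1}$, none of them uses a label above $L$.

Suppose that such a geodesic visits a point $z=(t',x')$ that is not a Poisson point, with $x'$ in the unit cube centered at $a\in\mathbb Z^d$. Extend its first part to $p_0$ and $(K+1,a)$. By (2.2), (2.3) and the first bound,
$$T_L(p,z)-\bar g(t'-s)\le-\frac{|a|^2}{2K+2}+G_a,\qquad\|G_a\|_\nu\le C_{K,\nu}L,$$
where $G_a$ does not depend on $p$ or $z$. Its second part satisfies the analogous inequality. The two left sides sum to at least $-W_K^-$, so the visit has probability at most $C_{K,\nu}(L/|a|^2)^\nu$. Since $(d+1)/\beta<2$, we may take $\nu$ large and sum over $|a|\ge y/2$. ∎

A *cell of duration $r$* consists of a time interval $[s,s+r]$ and two cubes of the partition $r^\xi(i+[0,1)^d)$, $i\in\mathbb Z^d$. A path *crosses* the cell if it lies in the first cube at time $s$ and in the second at time $s+r$.

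Each cell is the image under a shear of the *standard cell*, which has interval $[0,r]$ and both indices zero. We transfer $W_K^\pm$ and $D_K$ to each cell by this shear, restricting the endpoints to its time interval. The *body* of the cell is the image of $[0,r]\times[0,r^\xi)^d$.

The next lemma says that geodesics have bounded entropy per cell, however long they are.

**Lemma 2.6.** *There is $\eta<1$, depending only on $d$, with the following property. Let $r\ge r_0$, and let $N$ be a power of two. Attach to each cell over $[jr,(j+1)r]$, $0\le j<N$, a variable $Y\ge0$ that depends only on the points in that time interval and satisfies $\mathbb Ee^Y\le2$. Let $H$ be the supremum, over geodesics crossing the standard cell of duration $Nr$, of the sum of $Y$ over the $N$ cells crossed. Then*
$$\mathbb P(H>CN+CN^\eta y)\le e^{-y}\qquad(y\ge0).\tag{2.6}$$
*For $s\in[-Nr,0]$ and $t\in[Nr,2Nr]$, the corresponding sum along the geodesic from $(s,0)$ to $(t,0)$ has expectation at most $CN$.*

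*Proof.* Bisect $[0,Nr]$ repeatedly. A history of generation $k$ records the cells crossed in the first $k$ subdivisions. To refine a cell, we choose three smaller cubes. The initial and final cubes have boundedly many possibilities. Let $\ell$ be the distance of the middle cube from the body of the cell, in the units of that cell. The sum of $(1+\ell)^{-d-1/4}$ over all choices is bounded.

Define the cost of a history by $H_0=0$ and
$$H_{k+1}=H_k+\sum_{j=1}^{2^k}\big[(d+\tfrac14)\log(1+\ell_j)+C\big].$$
For suitable $C$, the sum of $e^{-H_k}$ over all histories of generation $k$ is at most one.

Along a geodesic, $\ell\le D_1+C$ in each cell. In each generation before the last, use the variables $Y=(d+\frac12)\log(1+C+D_1)$. By Lemma 2.5 they satisfy $\mathbb Ee^Y\le C$. In the last generation, use the given variables.

For a fixed history, the $2^k$ variables are independent. By Markov's inequality and a union bound, with probability at least $1-e^{-y}$ every history of every generation satisfies
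$$\sum_jY_j\le H_k+C2^k+y+k+1.$$
On this event, the history of every geodesic satisfies
$$H_{k+1}\le(1+\vartheta)H_k+C2^k+y,\qquad\vartheta=\frac{d+1/4}{d+1/2}<1.$$
Thus $H_k\le C2^k+C(1+\vartheta)^ky$. This proves (2.6) with $\eta=\log_2(1+\vartheta)$.

For the last assertion, apply (2.6) to all cells over $[0,Nr]$. For the cell with indices $i,i'$, replace $y$ by $y+C\log(2+|i|+|i'|)$, and take a union bound. By Lemma 2.5, this logarithm has bounded expectation for the cell actually crossed. ∎

We can now show that geodesics cannot avoid large labels.

**Lemma 2.7.** *For $K\ge1$ and $\delta>0$ there is $\varepsilon=\varepsilon(d,K,\delta)\in(0,1)$ with the following property. Suppose that $\varepsilon r^\chi\ge r_0^\chi$ and $\varphi(v)=v$ for $v>\varepsilon r^\chi$. In units of $r$, with probability at least $1-\delta$, every geodesic with endpoints in $B_K$ and duration at least $1/K$ contains a label above $\varepsilon$.*

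*Proof.* We first show that there is a constant $M$ such that
$$g(2Mu)-g(u)\ge c\,h(u)\tag{2.7}$$
whenever $u\ge r_0^\chi$ and $\varphi(v)=v$ for $v>u$.

Rescale so that $u=1$, and take the geodesic of $T_1$ from $(0,0)$ to $(N,0)$, where $N$ is a power of two. In any unit cell that it crosses, we can divert it through a prescribed point in the middle third of the body. This loses at most $W=W_3^++2W_3^-$, computed in the model $T_1$.

Apply Lemma 2.6 to $Y=\log(1+W/C)$. For $M$ large, the expected number of crossed cells with $W\le M-1$ is at least $N/2$. Independently of the labels up to $1$, the middle third of each body contains a label in $(M,2M]$ with probability at least $c$. Each resulting diversion gains at least one. Letting $N\to\infty$ proves (2.7).

Now work in units of $r$. Since $h\ge1$ on $(0,1]$, the time constants of $T_1$ and $T_\varepsilon$ differ by at least $c\log(1/\varepsilon)-C$. Apply the first bound of Lemma 2.5 to $T_1$, and the second to the model $T_\varepsilon$, which also belongs to $\Phi$. Simultaneously for all endpoints under consideration,
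$$T_1(p,q)-T_\varepsilon(p,q)\ge\frac{c\log(1/\varepsilon)-C}{K}-W',$$
where $W'\ge0$ and $\mathbb EW'\le C_K$. For small $\varepsilon$, the right side is positive with probability at least $1-\delta$. ∎

## 3 Proof of Theorem 1.3

In this section $r\ge r_0$ and $\varphi(v)=v$ for $v>r^\chi$. For a statistic $f$ of scale $r$, let $f^*$ be the supremum of $|f|$ over geodesics of duration $r$ crossing the standard cell. We use the seminorm
$$\|f\|_*=\inf\{\sigma>0:\ \mathbb Ee^{(f^*/\sigma)^2}\le2\}.$$
Our goal is to show that averaging over a fixed large number of intervals halves this seminorm, after a constant is subtracted.

### 3.1 A qualitative law of large numbers

**Lemma 3.1.** *Let $\|f\|_*\le1$, let $R$ be a power of two, and work in units of $Rr$. For $p$ with time in $[-1,0]$ and $q$ with time in $[1,2]$, let $Z(p,q)$ be the average of the $R$ values of $f$ over $[0,1]$ along the geodesic from $p$ to $q$. There is a number $m$, with $|m|\le C$, such that*
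$$\sup_{p,q}\mathbb E|Z(p,q)-m|\longrightarrow0\quad\text{as }R\to\infty.$$
*The number $m$ may depend on $R,\alpha,\varphi,r,f$. The convergence is uniform in $\alpha,\Phi,\varphi,r,f$.*

*Proof.* Take any sequence of data and endpoints with $R\to\infty$. It suffices to prove convergence along a subsequence. By a shear, assume that $p,q$ have spatial coordinate zero. Write $\Pi$ for the configuration, and $T(\Pi)$ and $\gamma(\Pi)$ for its passage time and geodesic from $p$ to $q$.

**Step 1: a martingale.** Let $U$ be uniform on $[0,1]$ and independent of $\Pi$. Let $Z_k(\Pi)$ be the average of $f$ along $\gamma(\Pi)$ over the dyadic interval of length $2^{-k}$ containing $U$. Thus $Z_0=Z(p,q)$.

Let $Q(\Pi)$ be the average of $f^2$ over $[0,1]$. Lemma 2.6 with $Y=(f^*)^2$ gives $\mathbb EQ\le C$. Given $\Pi$, the sequence $Z_k$ is a martingale, and $\mathbb EZ_k^2\le\mathbb EQ$. Pass to a subsequence along which every $\mathbb EZ_k^2$ converges. The limits are nondecreasing in $k$ and bounded, so
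$$\lim_{k\to\infty}\ \sup_{l>k}\ \lim_{R\to\infty}\mathbb E(Z_l-Z_k)^2=0.\tag{3.1}$$

**Step 2: a local modification.** Let $I$ be the dyadic interval of length $\rho=2^{-l}$ containing $U$, where $2^{l+2}\le R$. Obtain $\Pi^1$ and $\Pi^2$ from $\Pi$ by two independent resamplings of all points with time in $I$.

Consider the cell over $I$ crossed by $\gamma(\Pi^1)$. Choose $z_1,z_2$ independently and uniformly in the parts of its body with relative times in $[1/8,1/4]$ and $[3/4,7/8]$. Give them independent labels with density proportional to $v^{-\alpha-1}$ on $(M\rho^\chi,2M\rho^\chi]$, where $M\ge1$. Their weights $w_1,w_2$ equal their labels. Put
$$\Pi^*=\Pi^2\cup\{z_1,z_2\}.$$

Each of the two windows used here has total intensity $\lambda\ge c_M$, independently of $\rho$. Given $U$ and $\Pi^1$, the Mecke formula shows that $\Pi^*$ has density $N_1N_2/\lambda^2$ with respect to the law of $\Pi^2$. Here $N_1,N_2$ count the points in the windows. By the Cauchy–Schwarz inequality, every event $E$ satisfies
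$$\mathbb P((U,\Pi^*)\in E)\le C_M\,\mathbb P((U,\Pi)\in E)^{1/2}.\tag{3.2}$$

Let $I'$ be the second quarter of $I$. Let $\zeta$ be the average of $f$ over $I'$ along the geodesic of $\Pi^2$ from $z_1$ to $z_2$. Shear the chosen cell to the standard one. This shows that $\zeta$ is independent of $(U,\Pi)$, and that its law does not depend on $p,q$.

Below, $O_P$ denotes a bound in probability that is uniform in $l$ and $R$. By Lemma 2.6 with $Y=\log(1+W_1^+/C)$, the variable $W_1^+$ of the cell crossed by $\gamma(\Pi)$ over $I$ is $O_P(1)$. The same holds for $\Pi^1$ and $\Pi^2$. By (3.2), it also holds for $\Pi^*$, with bounds depending on $M$.

For an independent sample of the points in $I$, the variable $W_8^-$ of that cell is $O_P(1)$ by Lemma 2.5. We obtain the following *replacement estimate*: the part of any of these geodesics over $I$ can be replaced by a path in an independent sample, with the same endpoints, at a loss $O_P(\rho^\chi)$.

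**Step 3: the new geodesic visits $z_1$ and $z_2$.** The replacement estimate gives
$$T(\Pi^2)\le T(\Pi^1)+O_P(\rho^\chi).$$
Next replace the part of $\gamma(\Pi^1)$ over $I$ by three paths in $\Pi^2$ joined at $z_1$ and $z_2$. The bound on $W_8^-$ gives
$$T(\Pi^*)\ge T(\Pi^1)+w_1+w_2-O_P(\rho^\chi).$$
These two error bounds do not depend on $M$.

A chain in $\Pi^*$ that misses $z_1$ has value at most $T(\Pi^2)+w_2$, and similarly for $z_2$. Given $\delta>0$, we may therefore choose $M$ so that $\gamma(\Pi^*)$ visits both points with probability at least $1-\delta$. On that event, its average over $I'$ equals $\zeta$.

**Step 4: the geodesic changes only near $U$.** We claim that, for fixed $k$ and $M$,
$$Z_k(\Pi^*)-Z_k(\Pi)\to0\quad\text{in probability as }R\to\infty\text{ and then }l\to\infty.\tag{3.3}$$

The replacement estimate gives $T(\Pi^*)\ge T(\Pi^2)\ge T(\Pi)-O_P(\rho^\chi)$. Given $U$, the points of $\Pi$ in $I$ are independent of $\Pi^*$. We may therefore apply the estimate once more. It produces a path $\tilde\gamma$ in $\Pi$ that agrees with $\gamma(\Pi^*)$ outside $I$ and has value at least $T(\Pi)-O_P(\rho^\chi)$.

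Fix a small $\tau>0$. By Lemmas 2.5 and 2.7, we can choose $D$ and $\varepsilon$ so that the following holds with probability at least $1-5\tau$ for large $R$. The geodesic $\gamma(\Pi)$ contains points $z_-,z_+\in B_D$ with labels above $\varepsilon$, whose times lie in $[U-2\tau,U-\tau]$ and $[U+\tau,U+2\tau]$.

Recall that adding a point of weight $v$ increases the passage time by $(v-a)_+$, where $a$ does not depend on $v$. The point lies on a geodesic only if $v\ge a$. By the Mecke formula, for $y>0$,
$$\mathbb P\big(\exists z\in\gamma(\Pi)\cap B_D:\ v(z)>\varepsilon,\ T(\Pi)-T(\Pi\setminus\{z\})\le y\big)\le C_{D,\varepsilon}\,y.$$
Take $y=\rho^{\chi/2}$. Apart from an event whose probability tends to zero with $\rho$, the path $\tilde\gamma$ must contain both $z_-$ and $z_+$. Hence so does $\gamma(\Pi^*)$.

The configurations $\Pi$ and $\Pi^*$ agree before $z_-$ and after $z_+$. By uniqueness of $\gamma(\Pi)$, their geodesics agree there too. The Cauchy–Schwarz inequality then gives
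$$|Z_k(\Pi^*)-Z_k(\Pi)|\le2^k\sqrt{4\tau+2/R}\,\Big(\sqrt{Q(\Pi)}+\sqrt{Q(\Pi^*)}\Big).$$
The last factor is $O_P(1)$ by (3.2). Since $\tau$ was arbitrary, (3.3) follows.

**Step 5: conclusion.** Fix $\delta<1/12$, and choose $M$ as in Step 3. Given $I$, the point $U$ belongs to $I'$ with probability $1/4$. By (3.1) and (3.2), we can thus choose $k$ with the following property. For each $l>k$ and all large $R$, the average over $I'$ along $\gamma(\Pi^*)$ is within $\delta$ of $Z_k(\Pi^*)$ with probability at least $1-\delta$.

Now choose $l$ using (3.3). For large $R$,
$$\mathbb P(|Z_k(\Pi)-\zeta|>2\delta)\le3\delta.$$
Let $m'$ be a median of $\zeta$. Independence gives $\mathbb P(|Z_k-m'|>2\delta)\le6\delta$. Since $\mathbb EZ_k^2\le C$, we have $|m'|\le C$ and
$$\mathbb E|Z_0-m'|\le\mathbb E|Z_k-m'|\le2\delta+C\sqrt\delta.$$

Run the argument simultaneously for the reference endpoints $(-1,0)$ and $(2,0)$, with the same $M,k,l$. The median $m'$ is the same for both pairs of endpoints. The lemma follows with $m=\mathbb EZ((-1,0),(2,0))$. ∎

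### 3.2 A contraction and its iteration

**Lemma 3.2.** *There is a power of two $R_*\ge4$, depending only on $d$, with the following property. If $\|f\|_*\le1$, then there is $m$ with $|m|\le C$ such that the statistic $\sum_\gamma f-mR_*$ of scale $R_*r$ has seminorm at most $R_*/2$.*

*Proof.* Fix a power of two $K\ge4$, put $N=KR$, and work in units of $Rr$. Take $m$ from Lemma 3.1. Let $A$ be the supremum of $|\sum_\gamma f-mN|$ over geodesics of duration $K$ crossing the standard cell of that duration.

By Lemmas 2.5 and 2.7, we can choose $D$ and $\varepsilon$ so that the following event has probability as close to one as we wish for large $R$. All these geodesics stay in $B_D$, and each contains a label above $\varepsilon$ in every interval $(j,j+1)$ with $0\le j<K$.

On this event, for $1\le j\le K-2$, the part of each geodesic over $[j,j+1]$ belongs to a geodesic between two such points in the adjacent unit intervals. The expected number of pairs of such points is at most $C_{D,\varepsilon}$. By the Mecke formula, the geodesics between these pairs are almost surely unique. By the same formula and Lemma 3.1, all their averages over $[j,j+1]$ differ from $m$ by $o_P(1)$ as $R\to\infty$.

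Let $H$ be as in Lemma 2.6 with $Y=(f^*)^2$. The first and last unit intervals contribute at most $\sqrt{2RH}+CR$ to $A$. By (2.6),
$$A/N\le C/\sqrt K+o_P(1).$$
We also have $(A/N)^2\le2H/N+C$. Since $\eta<1$ in (2.6), the variables $e^{4(A/N)^2}$ are bounded in $L^2$ for large $R$. Hence, uniformly in the data,
$$\limsup_{R\to\infty}\mathbb Ee^{4(A/N)^2}\le e^{C/K}.$$
Choose $K$ so that the right side is below $2$. Then choose $R$ large and put $R_*=KR$. ∎

*Proof of Theorem 1.3.* We have $\|f\|_*\le2$. Iterating Lemma 3.2 gives numbers $m_j$, with $m_0=0$ and $|m_{j+1}-m_j|\le C2^{-j}$, such that $\sum_\gamma f-m_jR_*^j$ has seminorm at most $2(R_*/2)^j$ at scale $R_*^jr$. Put
$$m=\lim_j m_j,\qquad\kappa=\frac{\log2}{\log R_*}.$$
Then $f_j=\sum_\gamma f-mR_*^j$ satisfies $\|f_j\|_*\le CR_*^{j(1-\kappa)}$.

Shear the endpoints to the time axis. Group the complete intervals of length $r$ into $R_*$-adic intervals of length $R_*^jr\le Nr$, using at most $2R_*$ intervals for each $j$.

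Over any one of these intervals, consider the cells with indices $i,i'$. A union bound shows that
$$\sup_{i,i'}\frac{f_j^*(i,i')}{\log(2+|i|+|i'|)}$$
has $L^2$ norm at most $C\|f_j\|_*$. For the cell actually crossed, the logarithm has $L^2$ norm at most $C\log(2N)$, by Lemma 2.5 at scale $Nr$.

Apply the Cauchy–Schwarz inequality and sum the geometric series in $j$. The two incomplete intervals change the centering by at most $2|m|\le C$. ∎

## 4 Proof of Theorems 1.1 and 1.2

Choose $\alpha_0\in(d+1,\alpha_1]$ so that
$$\chi\ge1-\kappa/8\quad\text{for }d+1\le\alpha<\alpha_0.\tag{4.1}$$
Fix $p=(s,x)$ and $q=(t,y)$. Constants in this section may depend on $\alpha$, $\Phi$ and $t-s$. We write $X_n[\varphi]$ for (1.2) in the model $\varphi$. All models are built on the same process $\Lambda$.

Since $T\ge T_u$, the bounds (2.3) and (2.4) show that the geodesic from $(0,0)$ to $(n,0)$ satisfies
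$$\|V_u+\mathcal E_u\|_\beta\le Cnh(u)\big(1+\log(nu^{-1/\chi})\big)^2\tag{4.2}$$
for $L_0\le u\le n^\chi$.

The same bound holds for $v_0\le u<L_0$. Indeed, the geodesic has nonnegative value, so its total energy is at most $CV_{v_0}$. For $K$ large, $V_{v_0}+\mathcal E_{v_0}$ is then at most the variable $Z$ of Lemma 2.1.

We first change the weights on one dyadic level.

**Lemma 4.1.** *Let $u\ge v_0$. Suppose that $\varphi_0,\varphi_1\in\Phi$ agree outside $(u,2u]$, equal $v$ for $v>2u$, and satisfy $|\varphi_1-\varphi_0|\le\delta u$. Put $r=\max\{r_0,(2u)^{1/\chi}\}$. If $n\min\{1,t-s\}\ge r$, then*
$$\mathbb E\big|X_n[\varphi_1]-X_n[\varphi_0]\big|\le C\delta\,(u/n^\chi)^{\kappa/8}.$$

*Proof.* Put $N=n/r$, $\psi=\varphi_1-\varphi_0$ and $\varphi_a=\varphi_0+a\psi$. Consider either of the two passage times in (1.2), with its endpoints sheared to the time axis. It is convex in $a$, and
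$$T[\varphi_1]-T[\varphi_0]=\int_0^1A_a\,da,\qquad A_a=\sum_{z\in\gamma_a}\psi(v(z)),\tag{4.3}$$
where $\gamma_a$ is the geodesic of $\varphi_a$.

Let $Y_j$ count the labels in $(u,2u]$ collected by $\gamma_a$ during $[jr,(j+1)r]$. We claim that
$$\mathbb E\sum_jY_j^2\le CN^{1+\kappa/4}.\tag{4.4}$$
Work in units of $r$, where these labels have bounded intensity. By a union bound, there is a variable $\Xi$, with all moments bounded, with the following property. Every unit space-time cube in the relevant time range, with spatial index $i$, contains at most $\Xi\log(2+N+|i|)$ such labels.

Let $e_j$ be the energy of the polygon through the points counted by $Y_j$. Its spatial length is at most $\sqrt{e_j}$, so it meets at most $C(1+\sqrt{e_j})$ unit cubes. Write $\mathcal E$ for $\mathcal E_u$ in these units. Then $\sum_je_j\le\mathcal E$, and all the points lie within distance $C\sqrt{N\mathcal E}$ of the time axis. Thus
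$$\sum_jY_j^2\le C\,\Xi^2\,(N+\mathcal E)\log^2(2+N+\mathcal E).$$
By (4.2), $\|\mathcal E\|_\beta\le CN\log^2(2N)$. Since $\beta>1$, Hölder's inequality proves (4.4).

Return to the original units and put $K=N^{\kappa/2}$. Define a statistic $f$ of scale $r$ by summing $\psi$ along the chain and clipping the result to $[-\delta uK,\delta uK]$. Allowing for the two incomplete intervals,
$$\Big|A_a-\sum\nolimits_{\gamma_a}f\Big|\le\delta u\Big(K^{-1}\sum_jY_j^2+2\max_jY_j\Big).$$
By (4.4), the right side has expectation at most $C\delta uN^{1-\kappa/4}$.

Apply Theorem 1.3 to $f/(\delta uK)$ in the model $\varphi_a$. We obtain a number $m_a$, common to both passage times, such that
$$\mathbb E|A_a-m_a\cdot\text{duration}|\le C\delta uN^{1-\kappa/4}.$$
The terms containing $m_a$ cancel in the combination (1.2). Integrating (4.3) and using $N\le nu^{-1/\chi}$ gives
$$\mathbb E\big|X_n[\varphi_1]-X_n[\varphi_0]\big|\le C\delta\,\big(nu^{-1/\chi}\big)^{1-\kappa/4-\chi}.$$
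The lemma follows from (4.1). ∎

### 4.1 Proof of Theorem 1.1

Write $X^\varepsilon=T^\varepsilon(p,q)-(t-s)\mathbb ET^\varepsilon(1)$, and let $\varepsilon\le\varepsilon'\le2\varepsilon$. Rescale so that $\varepsilon$ becomes $1$ and the unit of time becomes $n=\varepsilon^{-1/\chi}$.

The two models now belong to $\Phi(1,1)$ and differ only on $(1,2]$. For small $\varepsilon$, Lemma 4.1 gives
$$\mathbb E|X^\varepsilon-X^{\varepsilon'}|\le C\varepsilon^{\kappa/8}.$$
Summing over dyadic values of $\varepsilon$ shows that $X^\varepsilon$ is Cauchy in $L^1$, with the stated rate. ∎

### 4.2 Proof of Theorem 1.2

Put $v_0=\mu(0,\infty)^{-1/\alpha}$ and
$$\varphi(v)=\inf\{w\ge0:\ \mu(w,\infty)\le v^{-\alpha}\},\qquad v>v_0.$$
The model $\varphi$ has weight intensity $\mu$. The function $\varphi$ is nondecreasing and $\varphi(v)/v\to1$, so it belongs to $\Phi(v_0,v_1)$ for some $v_1$.

Let $u_k=2^kv_0$. Define $\varphi_k(v)$ to be $\varphi(v)$ for $v\le u_k$ and $v$ for $v>u_k$. The numbers
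$$\delta_k=\sup_{v>u_k}|\varphi(v)/v-1|$$
are finite and tend to zero. Let $k_n$ be the largest $k$ with $u_k^{1/\chi}\le n\min\{1,t-s\}$. For large $n$, Lemma 4.1 gives
$$\mathbb E\big|X_n[\varphi_{k_n}]-X_n[\varphi_0]\big|\le C\sum_{k<k_n}\delta_k2^{-(k_n-k)\kappa/8}\longrightarrow0.$$

The passage times of $\varphi$ and $\varphi_{k_n}$ differ by at most $\delta_{k_n}$ times the sum of $V_{u_{k_n}}$ over their two geodesics. By (4.2),
$$\mathbb E\big|X_n[\varphi]-X_n[\varphi_{k_n}]\big|\le C\delta_{k_n}\longrightarrow0.$$
Finally, the field $X_n[\varphi_0]$ has the law of $X^\varepsilon$ with $\varepsilon=v_0n^{-\chi}$. Theorem 1.1 completes the proof. ∎

## 5 Consequences and extensions

Throughout this section, the assumptions of Theorem 1.2 are in force. By (2.3) and (2.4), for large $n$,
$$\|T(n)-g(n^\chi)n\|_\beta\le Cn^\chi.\tag{5.1}$$

### 5.1 Linear centering and self-similarity

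**Theorem 5.1.** *Let $d+1<\alpha<\alpha_0$. Then $g=\lim\mathbb ET(n)/n$ is finite, and*
$$\mathbb ET(n)=gn-An^\chi+o(n^\chi),$$
*where $A\ge0$ depends only on $\alpha$ and $d$. If $\mathbb ET(n)$ is replaced by $gn$ in (1.2), the limit is $\mathcal L^*(p,q)=\mathcal L(p,q)-A(t-s)$. For every $a>0$, the field*
$$a^{-\chi}\mathcal L^*\big((as,a^\xi x),(at,a^\xi y)\big)$$
*has the same finite-dimensional distributions as $\mathcal L^*$.*

*Proof.* Since $\chi<1$, we can sum (2.2) over dyadic levels. Thus $g(L)$ increases to a finite limit $g$, with $g-g(L)=O(h(L))$. By (5.1) and superadditivity, the numbers $A_n=n^{-\chi}(gn-\mathbb ET(n))$ are nonnegative and bounded for large $n$.

Convergence of the means gives
$$2A_n-2^\chi A_{2n}\to B:=\mathbb E\mathcal L((0,0),(2,0)).$$
Equivalently, $A_n=B/2+2^{\chi-1}A_{2n}+o(1)$. Iterating gives $A_n\to B/(2-2^\chi)$. Self-similarity follows by replacing $n$ with $an$ in the limit. ∎

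### 5.2 Non-degeneracy and the variance

**Theorem 5.2.** *Let $d+1\le\alpha<\alpha_0$ and $\mathcal L_1=\mathcal L((0,0),(1,0))$. Then*
$$\mathbb P(\mathcal L_1\ge y)\ge c\,y^{-(\alpha-d/2)}\qquad(y\ge1).$$
*In particular, $\mathcal L_1$ is not constant, Gaussian or Tracy–Widom. If $d\ge3$, then*
$$n^{-2\chi}\operatorname{Var}T(n)\longrightarrow\operatorname{Var}\mathcal L_1\in(0,\infty).$$

*Proof.* Consider the model $T^\varepsilon$ for small $\varepsilon$, and let $K$ be a large constant. With probability at least $c_Ky^{d/2-\alpha}$, there is a point of label above $Ky$ in $[1/3,2/3]\times\{|x|\le\sqrt y\}$. Choose one using only the labels above $1$.

Join it to both endpoints by geodesics of $T_1$. The two straight segments have total energy at most $6y$. By independence, shear invariance and (2.3), the resulting value is at least $\bar g+(K-6)y-C$ with conditional probability at least $1/2$.

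By (5.1), $\mathbb ET^\varepsilon(1)\le\bar g+C$. Choose $K$ large and let $\varepsilon\to0$ to obtain the tail bound.

For $d\ge3$ we have $\beta>2$. By (5.1), the squares of the rescaled passage times are uniformly integrable, and the variance converges. ∎

### 5.3 The range of the results

The prediction (1.1) concerns a larger range of $\alpha$, which for $d=1$ is $(2,5)$. We have proved convergence only below the non-explicit threshold $\alpha_0$ determined by (4.1). An explicit threshold would require a quantitative form of Lemma 3.1. Lattice models would also require a substitute for shear invariance, which is what makes the law of the inserted geodesic independent of its slope.
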